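# Tracking Any Prescribed Access Policy with Polylogarithmic Strong Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic channel access policies are computed from channel statistics that a transmitter seldom knows. Liu and Liu (MobiHoc 2015) learned two such policies online with sub-linear strong regret, and suggested that any prescribed policy, optimal or not, could be tracked. We determine in what sense this is true for finite-state channels.

The offline algorithm is an arbitrary black box, with no approximation guarantee, continuity or monotonicity. Regret is measured against the reward that this algorithm would actually earn if it were given the true statistics. In the worst case, a learner with polynomially many calls to the black box cannot track it. Our main result is that such cases are rare. After a random perturbation of size $\sigma$ to the $d$ unknown parameters, one universal learner has regret $\mathrm{poly}(d,\log T,1/\delta)/\sigma^2$ for stages of polynomial length. The bound holds uniformly in time with probability $1-\delta$, and the number of calls is polynomial. Growth of order at least $\log T$ is unavoidable. The result covers adaptive stochastic probing in general, not only spectrum access.

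## 1. Introduction

A transmitter that senses before it transmits can exploit the variation of channel quality over time, users and frequency. The stopping rules of Zheng, Ge and Zhang [2] and of Chang and Liu [3] do so when the channel distributions are known. Liu and Liu [1] asked what it costs to learn such rules. They replaced *weak regret*, measured against the best single channel, by *strong regret*, measured against the dynamic policy. For these two rules they proved bounds of order $\tilde O(T^{2/3})$ at best, by following estimation errors through each step of the offline computation. They also proposed that any prescribed policy could be tracked, within spectrum access or outside it.

This proposal matters because the policies used in practice are often heuristics. Even optimal multichannel probing is NP-hard [4]. A designer with a good heuristic wants to keep its actual performance when the statistics are unknown.

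Later work mostly uses one of two other benchmarks.

- Against the exact optimum, $\tilde O(\sqrt T)$ regret is known for Pandora's box [5]. It is also known for general probing problems, through a dynamic program that may be exponentially large [6].
- For monotone problems, an $\alpha$-approximation algorithm yields $\tilde O(\sqrt T)$ regret against $\alpha$ times the optimum [7]; see [6, 8, 9] for sharper bounds. This preserves the algorithm's worst-case ratio, which may be far below what it really earns.

A heuristic's own reward has been used as the benchmark for particular heuristics. Examples are greedy selection [10] and myopic sensing [11], both with logarithmic bounds under gap conditions. The closest work we know is by Jung and Tewari [12]. They allow an arbitrary map from parameters to policies in episodic restless bandits, and prove $\tilde O(\sqrt T)$ regret on average over a prior known to the learner.

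We show that an arbitrary offline algorithm can be tracked with *polylogarithmic* regret on all but a small fraction of the instances in every small cube of parameters. The learner is not told which cube contains the instance, and no gap is assumed. The bound is polynomial in the number of parameters, although there may be infinitely many policies. Polylogarithmic regret on typical instances is classical for the best of finitely many arms [13]. We know of no earlier bound below $\sqrt T$ against a general black box. We also prove that the exceptional instances cannot be eliminated.

The difficulty is that a black box may return unrelated policies on nearby inputs. Two of them may look equally good at the current estimate while their values have different slopes. An estimation error $s$ then costs order $s$ per stage, which leads to $\sqrt T$ regret.

We turn this difficulty into a source of reward. If the slopes differ, one of the two policies is markedly better a little further along some coordinate. So either such disagreements are rare, or an improved offline algorithm, which borrows policies from neighboring instances, gains much more than the disagreements cost. Tracking the improved algorithm for a small fraction of the time pays for tracking the original. The improved algorithm has disagreements of its own, so we iterate. The time fractions shrink fast enough to keep the total number of calls polynomial.

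Several ingredients have precedents. The form of the guarantee comes from smoothed analysis [14, 15]. Treating the truth as one more posterior sample is standard [16], as is taking the best of several samples [17]. Weighting errors by observation probabilities follows [18]. Hartline and Lucier [19] showed, in mechanism design, that non-monotonicity of an algorithm can be exploited to improve it. Our dyadic comparison argument adapts the sortedness test of [20].

Section 2 gives the model. Section 3 constructs the improved offline algorithms, and Section 4 the learner. Section 5 contains the upper and lower bounds, and Sections 6 and 7 discuss scope and conclude. Deferred proofs are in the appendices.

## 2. Problem formulation

### 2.1 Units and policies

There are $N$ *units* (channels or users), each with $K\ge2$ states. The unknown parameter $\theta\in\mathbb R^d$, where $d=N(K-1)$, lists the probabilities of the first $K-1$ states of every unit.

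Time is divided into stages. In each stage the learner executes a *policy* $\pi$ from a set $\Pi$. A policy adaptively makes at most $J$ observations. Each observation names a unit and returns a fresh independent draw of its state. The policy then earns a reward in $[0,1]$, determined by its observations and its own coins. The learner sees only these observations. Write $V(\pi,\theta)$ for the expected reward.

The set $\Pi$ is arbitrary, except that for each unit it contains a known policy that always observes that unit. Both models of [1] give examples when there are finitely many rates and rewards are rescaled.

- **Model I (multiuser, single-channel).** A stage is a frame of $J$ slots. Each successful contention reveals the winner's rate. The reward is the throughput of the frame.
- **Model II (single-user, multichannel).** A policy senses some channels and then accesses one. The reward is the rate minus the sensing costs, and $J=N$. We assume that the rate of a channel accessed without sensing is seen after the transmission.

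### 2.2 The benchmark

The prescribed *offline algorithm* is any map $A$ from parameters to policies. All maps are assumed measurable. If $A$ is randomized, fix its coins.

The learner may make two kinds of *calls*, at parameters $z$ of its choice:

- obtain $A(z)$;
- evaluate a policy $\pi$, obtaining $V(\pi,z)$ and the probability that $\pi$ observes each unit under $z$.

Section 6 shows that evaluation can be replaced by simulation.

We call the learner's internal randomness its *seed*. For fixed $\theta$ and seed, the strong regret is
$$R(T)=T\,V(A(\theta),\theta)-E\sum_{t=1}^T V(\pi_t,\theta),$$
where $\pi_t$ is the policy played at stage $t$. The expectation is over the executions of the policies. A stage contributes negatively when $\pi_t$ is better than $A(\theta)$.

Let $h$ be a negative power of two. A *cell* is a cube $o+h[0,1)^d$ with $o\in h\mathbb Z^d$. It is *interior* if all $NK$ state probabilities are at least $2dJh$ throughout it.

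## 3. Offline solutions revisited

Fix $\delta\in(0,1/2]$ and an integer $n\ge1$. Put $H=2^n$, and let $\lambda=\lambda_n$ be the smallest power of two with
$$\lambda\ge 100\,d\,n^5/\delta .$$

Fix an interior cell and rescale it to $[0,1)^d$ by setting
$$F_\pi(x)=V(\pi,o+hx).$$
Let $q_i(\pi)$ be the probability, at the center of the cell, that $\pi$ observes the unit to which coordinate $i$ belongs.

A *dyadic interval of depth $\ell$* has the form $[a2^{-\ell},(a+1)2^{-\ell})\subseteq[0,1)$ with $a$ an integer. For $\ell\ge1$, its *sibling* is the other half of its parent.

### 3.1 Algorithm description: the descent

The following procedure is a noiseless version of a learner. Its inputs are a point $z\in[0,1)^d$ and a randomized map $G$ from $[0,1)^d$ to policies. Every invocation of a randomized procedure uses fresh coins.

---
**Descent$(G,z)$**

Start with the box $B=[0,1)^d$. At steps $e=1,2,\dots$:

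1. Let $B$ have center $c$ and side lengths $s_1,\dots,s_d$. Draw $\lambda$ independent uniform points of $B$ and apply $G$ to each.
2. Among these policies, let $\pi_e$ maximize the index
$$I_B(\pi)=F_\pi(c)+\lambda^5\sum_i q_i(\pi)s_i^2 .$$
3. Put $\beta_e=\max_i q_i(\pi_e)s_i^2$. If $\beta_e\le1/H$, stop.
4. Otherwise halve $B$ along a maximizing coordinate, and keep the half containing $z$.

---

A side is halved only when its length exceeds $2^{-n/2}$. Each side is therefore halved at most $n$ times, and there are at most $dn+1$ steps. The point $z$ is used only in line 4.

### 3.2 Algorithm description: the improved algorithms

Set $A_0(z)=A(o+hz)$. Given $A_k$, let $\mathrm{List}_k(z)$ consist of the policies $\pi_e$ of Descent$(A_k,z)$, together with one further independent output of $A_k(z)$. Pad the list by repetition to length $dn+2$.

---
**$A_{k+1}(z)$**

1. Compute $A_k(z)$.
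2. For each coordinate $i$ and each depth $\ell\in\{1,\dots,n\}$, make $\lambda^5$ independent *$(i,\ell)$-trials*. A trial replaces $z_i$ by a uniform point in the sibling of its depth-$\ell$ interval, and computes $\mathrm{List}_k$ at the resulting point.
3. Among the policy from line 1 and all entries of these lists, return one that maximizes $F_\pi(z)$.

---

Thus $A_{k+1}$ rehearses the learning of $A_k$ on neighboring instances and keeps whatever works best on its own instance.

## 4. Design of the online algorithm

The learner works in blocks $n=1,2,\dots$, with $H$ and $\lambda$ as above. Each block uses fresh observations and a fresh part of the seed. Define
$$k^*=\lceil n/\log_2\lambda\rceil\le n,\qquad T_k=\max\{1,H/\lambda^k\}.$$
Then $T_{k^*}=1$, $T_{k+1}\ge T_k/\lambda$, and $\sum_{k=0}^{k^*}T_k\le2H$.

---
**Online_Track$(h,\delta)$: block $n$**

1. *Exploration.* Observe each unit for $\lambda^3/h^2$ stages. Select the cell containing the empirical frequencies. If it is not interior, play arbitrarily for the remaining $\sum_kT_k$ stages of the block.
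2. *Exploitation.* Run phases $k=k^*,k^*-1,\dots,0$, in this order. Phase $k$ lasts exactly $T_k$ stages and follows Descent$(A_k,x)$, where $x$ is the unknown rescaled parameter. At step $e$:
   - If $\beta_e\le1/H$, play $\pi_e$ until the phase ends.
   - Otherwise play $\pi_e$ for $\lceil\lambda^3/(h^2\beta_e)\rceil$ stages, or until the phase ends. Then choose the half by the test below.
3. *Test.* Let $i$ be the coordinate being halved. Estimate $\theta_i$ from the first $\lambda^3/(4h^2s_i^2)$ observations of its unit during this step. Keep the upper half exactly when there are enough observations and the rescaled estimate is at least the midpoint.

---

The higher phases come first so that their gains are collected before the losses they pay for.

## 5. Regret analysis

### 5.1 Main results

**Theorem 1.** *Let $\Pi$ and $A$ be arbitrary, and let $\theta$ be uniform on any interior cell. With probability at least $1-\delta$ over $\theta$ and the seed, Online_Track$(h,\delta)$ satisfies, simultaneously for all $T\ge2$,*
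$$R(T)\le\frac{n\lambda_n^{10}}{h^2}=\frac1{h^2}\Big(\frac{d\log T}{\delta}\Big)^{O(1)},\qquad n=\lfloor1+\log_2T\rfloor .$$
*In its first $T$ stages it makes at most $n\lambda_n^{10}(2T)^8$ calls.*

**Corollary 2.**

*(a) Let an adversary choose $\Pi$, $A$ and a nominal parameter whose state probabilities are all at least $K\sigma$. Obtain $\theta$ by adding independent uniform $[-\sigma,\sigma]$ noise to each coordinate. There is a learner, not depending on the nominal parameter, that with probability at least $1-2\delta$ has*
$$R(T)\le \frac{J^2}{\sigma^2}\Big(\frac{d\log T}{\delta}\Big)^{O(1)}\quad\text{for all }T\ge2 .$$

*(b) There is a learner with no tuning parameters such that, for every $\Pi$ and $A$, Lebesgue-almost every $\theta$ and almost every seed,*
$$R(T)\le(d\log T)^{O(1)}+C,$$
*where $C<\infty$ does not depend on $T$.*

*Both learners make polynomially many calls.*

If $A$ is an $\alpha$-approximation algorithm, our benchmark is at least $\alpha$ times the optimum. The same bounds then hold for $\alpha$-regret, without any monotonicity assumption.

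In Sections 5.2 and 5.3 we fix one block. We write $\theta=o+hx$, with $x$ uniform on $[0,1)^d$.

### 5.2 Bounding exploration regret

The algorithm $A$ has no regularity, but the value of each fixed policy does.

**Lemma 3.** *For every policy $\pi$ and all $x,y\in[0,1)^d$, with $q_i=q_i(\pi)$:*

*(a) under $x$, the policy observes the unit of coordinate $i$ with probability between $q_i/2$ and $2q_i$;*

*(b) $|\partial_iF_\pi(x)|\le q_i$ and $|\partial_i\partial_jF_\pi(x)|\le\min\{q_i,q_j\}/d$;*

*(c) $|F_\pi(y)-F_\pi(x)-\nabla F_\pi(x)\cdot(y-x)|\le\frac12\sum_iq_i(y_i-x_i)^2$.*

Call $x$ *clear* if, for every $i$ and every depth $0\le\ell\le n$, the point $x_i$ is at distance at least $2^{-\ell}/\lambda$ from both ends of its depth-$\ell$ interval. By a union bound,
$$P(x\text{ is not clear})\le 2d(n+1)/\lambda\le4dn/\lambda.\tag{1}$$

The *ideal schedule* is the sequence of policies that the phases would play if the cell and all halves were chosen correctly. It is a function of $x$ and the seed.

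**Lemma 4.** *Fix a clear $x$ and any seed. The regret of any initial segment of the block is at most $\lambda^4/h^2+2$ plus the regret of the ideal schedule over the exploitation stages of that segment.*

### 5.3 Bounding exploitation regret

#### 5.3.1 The gain from one improvement

Define the reliable value of $A_k$ by
$$W_k(x)=\max\big\{w:\ P\big(F_{A_k(x)}(x)\ge w\big)\ge1-1/\lambda\big\}\in[0,1],$$
where the probability is over the coins of $A_k$. Then $W_0(x)=V(A(\theta),\theta)$ is the benchmark. Put
$$\Gamma_k=W_{k+1}(x)-W_k(x).$$

**Lemma 5.** *For every $x$ we have $\Gamma_k\ge0$. Moreover, a single $(i,\ell)$-trial of $A_{k+1}(x)$ produces a policy with $F_\pi(x)>W_{k+1}(x)$ with probability at most $\lambda^{-4}/2$.*

#### 5.3.2 Nearly best policies have nearly equal slopes

For an exact optimizer, slopes are essentially sorted along every line, by convexity. The next lemma recovers this order from random comparisons alone.

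**Lemma 6.** *Let $W:[0,1)\to\mathbb R$, $S>0$ and $0<p<1$. For each $y\in[0,1)$, let $\varphi_y$ be a random object that is either blank or a differentiable convex function on $[0,1)$ with $|\varphi_y'|\le S$.*

*Suppose that, for every $y$ and every $1\le\ell\le n$, if $\tilde y$ is uniform on the sibling of the depth-$\ell$ interval of $y$, then*
$$P\big(\varphi_{\tilde y}\text{ is not blank and }\varphi_{\tilde y}(y)>W(y)\big)\le p^2/2 .$$

*Then there is a deterministic nondecreasing function $v:\{0,2^{-n},\dots,1\}\to[-S,S]$ with the following property. For uniform $y$, with probability at least $1-np$, either $\varphi_y$ is blank or*
$$v(a)-\frac{\gamma}{y-a}\le\varphi_y'(y)\le v(b)+\frac{\gamma}{b-y},\qquad\gamma=(W(y)-\varphi_y(y))^+,\tag{2}$$
*for every dyadic interval $[a,b)\ni y$ of depth at most $n$.*

For fixed $k$, write $\gamma(\pi)=(W_{k+1}(x)-F_\pi(x))^+$.

**Lemma 7.** *Outside an event of probability at most $6dn^2/\lambda$ over $x$ and $\mathrm{List}_k(x)$, the following holds whenever $x$ is clear. For all entries $\pi,\pi'$ of the list, all $i$, and all $s\in\{1,\frac12,\dots,2^{-n}\}$,*
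$$s\,|\partial_iF_\pi(x)-\partial_iF_{\pi'}(x)|\le\frac{\gamma(\pi)+\gamma(\pi')}{\lambda^2}+8\lambda^4\big(q_i(\pi)+q_i(\pi')\big)s^2+\frac{4\lambda^4}{H}.\tag{3}$$

The left side is the first-order cost of an estimation error $s$. The right side consists of a small multiple of the available improvement, a second-order term, and a negligible remainder.

#### 5.3.3 The gains pay for the losses

**Lemma 8.** *Fix $k$. Outside an event of probability at most $9dn^2/\lambda$ over $x$ and the seed, if $x$ is clear then every step of Descent$(A_k,x)$ satisfies*
$$W_k(x)-F_{\pi_e}(x)\le\frac{\Gamma_k}{\lambda}+4d\lambda^5\Big(\beta_e+\frac1H\Big).\tag{4}$$

Call the block *good* if $x$ is clear and (4) holds for all $0\le k\le k^*$. There are at most $2n$ phases, so (1) and Lemma 8 give
$$P(\text{block }n\text{ is not good})\le\frac{22dn^3}{\lambda}\le\frac{\delta}{4n^2}.\tag{5}$$

**Lemma 9.** *In a good block, every initial segment of the ideal schedule has regret at most $1+64d^2n^2\lambda^8/h^2$.*

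*Proof.* By (4), a stage in step $e$ of phase $k$ has regret at most
$$\Big[W_0(x)-W_k(x)+\frac{\Gamma_k}\lambda\Big]+4d\lambda^5\Big(\beta_e+\frac1H\Big).$$

We first sum the second term. A step with $\beta_e>1/H$ lasts at most $2\lambda^3/(h^2\beta_e)$ stages, so it contributes at most $16d\lambda^8/h^2$. The final step lasts at most $H$ stages and contributes at most $8d\lambda^5$. There are at most $2dn$ steps in each of at most $2n$ phases. The total is at most $64d^2n^2\lambda^8/h^2$.

Now consider the bracket. Suppose the segment ends in phase $k_0$ and contains $t_k$ stages of phase $k$. For $k>k_0$, phase $k$ is complete, so $t_k=T_k\ge t_{k-1}/\lambda$. Lemma 5 gives $W_k(x)-W_0(x)\ge\Gamma_{k-1}\ge0$. Therefore
$$t_k\big(W_0(x)-W_k(x)\big)+t_{k-1}\frac{\Gamma_{k-1}}{\lambda}\le0\qquad(k_0<k\le k^*).$$
Only two terms are left unpaired. They are $t_{k_0}(W_0(x)-W_{k_0}(x))\le0$ and $t_{k^*}\Gamma_{k^*}/\lambda\le1$. ∎

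*Proof of Theorem 1.* By (5), all blocks are good with probability at least $1-\delta$. By Lemmas 4 and 9, any initial segment of a good block has regret at most
$$\frac{\lambda^4+64d^2n^2\lambda^8}{h^2}+3\le\frac{\lambda^{10}}{h^2},$$
since $dn\le\lambda/200$. Block $n$ has a deterministic length of at least $2^n$. Hence at most $\lfloor1+\log_2T\rfloor$ blocks begin by stage $T$, and the regret bound follows.

Let $c_k$ be the maximum number of calls made by $A_k$, so $c_0=1$. One execution of $A_{k+1}$ invokes $A_k$ at most
$$1+dn\lambda^5\big((dn+1)\lambda+1\big)\le\lambda^8/4$$
times. It evaluates each output at most three times. Thus $c_{k+1}\le\lambda^8(c_k+3)/4\le\lambda^8c_k$, and for $k\le k^*$ we get
$$c_k\le\lambda^{8k^*}\le(\lambda H)^8 .$$
A block therefore makes at most $2n\cdot2dn\cdot\lambda\cdot3(\lambda H)^8\le\lambda^{10}H^8$ calls. Every block begun by stage $T$ has $H\le2T$. ∎

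### 5.4 Discussion on the parameters

The next result shows that neither the exceptional set nor the factor $h^{-2}$ can be removed.

**Theorem 10.** *Let $N\ge16$, $K=2$, $J=1$ and $h\le1/(8N)$. Consider any learner that accesses the problem only by calls and plays, and makes at most $2^{N/2-1}$ calls in its first $T$ stages. There are $\Pi$, $A$ and an interior cell such that, for $\theta$ uniform on the cell, with probability at least $1/3$ over $\theta$ and the seed,*
$$R(T)\ge\tfrac14\min\big\{T,\lfloor N/(32h^2)\rfloor\big\}.$$

Taking $h$ small gives linear regret. For a learner with polynomially many calls, the theorem applies up to $T=2^{\Omega(N)}$. So no such learner has regret $\mathrm{poly}(N)\,T^{1-\varepsilon}$ on all instances, and the proposal of [1] fails in the black-box model if read as a worst-case statement.

The dependence on $T$ is also necessary, up to the power of the logarithm.

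**Proposition 11.** *There is a problem with $d=1$ in which every learner, with any fixed seed, has $R(T)\ge\frac1{16}\ln T$ for all $\theta\in[\frac14,\frac34]$ outside a set whose measure tends to zero as $T\to\infty$.*

## 6. Discussion

Exact evaluation of a policy may be hard, but it is not needed.

**Proposition 12.** *Theorem 1 remains true if the test durations are doubled and each evaluation in block $n$ is replaced by estimates from $\mathrm{poly}(2^n,\lambda_n)$ simulated executions of the policy.*

It is therefore enough to be able to run $A$ and to simulate the policies it returns.

The result has several limitations. The exponents are large and have not been optimized. Theorem 1 establishes what is achievable and is not a practical protocol, and we report no experiments. The dependence on $1/\delta$ is polynomial, so we do not obtain a polylogarithmic bound on regret averaged over the perturbation. Unlike [1], we require finitely many channel states. Restless channels with hidden states, as in [11, 12], are not covered.

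## 7. Conclusion

We studied whether a learner can earn what an arbitrary offline algorithm would earn with known statistics. With polynomially many calls this is impossible on the worst instances. On all but a small fraction of the instances in every interior cell, it is possible with polylogarithmic strong regret, uniformly in time. The irregularity that makes an offline algorithm hard to track also reveals better policies, and these pay for the cost of tracking it.

## APPENDICES

### Notations

| Symbol | Meaning |
|---|---|
| $N,K,J,d$ | units, states per unit, observations per stage, parameters |
| $h,x$ | cell side, rescaled true parameter |
| $n,H,\lambda$ | block index, $2^n$, block parameter |
| $F_\pi,\ q_i(\pi)$ | value of $\pi$, observation probability at the cell center |
| $A_k,W_k,\Gamma_k$ | level-$k$ algorithm, its reliable value, gain of the next level |
| $\pi_e,\beta_e$ | policy and largest weighted squared side at step $e$ |

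### Proof of Lemma 3

Fix the policy's coins; averaging over them preserves all the bounds.

The probability $P_x(\tau)$ of a possible transcript $\tau$ is a product of at most $J$ state probabilities. Each factor is affine in $x$, with partial derivatives in $\{0,\pm h\}$. Each is at least $2dJh$ and varies by at most $dh$ over the cell. Hence
$$P_x(\tau)/P_y(\tau)\le\big(1+\tfrac1{2J}\big)^J<2,$$
which gives (a).

The product rule gives
$$|\partial_iP_x(\tau)|\le\frac{P_x(\tau)}{2d},\qquad|\partial_i\partial_jP_x(\tau)|\le\frac{P_x(\tau)}{4d^2}.$$
A derivative vanishes unless $\tau$ observes the unit of every coordinate being differentiated. Multiply by the reward, sum over $\tau$, and apply (a). This gives (b).

For (c), put $\xi=y-x$. By (b), the Taylor remainder is at most $\frac1{2d}\big(\sum_i\sqrt{q_i}\,|\xi_i|\big)^2$. By Cauchy–Schwarz this is at most $\frac12\sum_iq_i\xi_i^2$. ∎

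### Proof of Lemma 4

Since $x$ is clear, $\theta$ is at distance at least $h/\lambda$ from every face of its cell. By Hoeffding's inequality, exploration misplaces a given coordinate with probability at most $2e^{-2\lambda}$.

Consider a completed test on coordinate $i$ with side $s$, when all earlier decisions were correct. Put $M=\lambda^3/(4h^2s^2)$. We have $\beta_e=q_i(\pi_e)s^2$. By Lemma 3(a), the expected number of stages of this step that observe the unit is at least $2M$. By a Chernoff bound, fewer than $M$ do so with probability at most $e^{-M/4}\le e^{-\lambda/8}$.

The observations of the unit during the step may be regarded as successive terms of an IID sequence drawn in advance. By clearness, $x_i$ is at distance at least $s/(2\lambda)$ from the midpoint. The frequency in the first $M$ terms differs from $\theta_i$ by $hs/(2\lambda)$ or more with probability at most
$$2\exp\big(-2M(hs/2\lambda)^2\big)=2e^{-\lambda/8}.$$

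The block makes at most $d+2dn^2\le\lambda$ such decisions. It therefore leaves the ideal schedule with probability at most $3\lambda e^{-\lambda/8}\le1/H$, where we used $\lambda\ge200n$. Leaving the schedule changes the total value of the played policies by at most $2H$. Exploration costs at most $N\lambda^3/h^2\le\lambda^4/h^2$. ∎

### Proof of Lemma 5

The candidates of $A_{k+1}(x)$ include an output of $A_k(x)$. Hence $W_{k+1}(x)\ge W_k(x)$.

Suppose the second claim fails. Then for some $w>W_{k+1}(x)$, one trial produces a policy of value at least $w$ with probability greater than $\lambda^{-4}/2$. All $\lambda^5$ trials fail to do so with probability at most $e^{-\lambda/2}\le1/\lambda$. This contradicts the maximality of $W_{k+1}(x)$. ∎

### Proof of Lemma 6

We ignore the null set of dyadic values of $y$.

*A threshold for each interval.* Fix a dyadic interval $[a,b)$ of depth less than $n$, with midpoint $m$. Independently draw $y$ uniformly from its left half and $\tilde y$ uniformly from its right half, together with $\varphi=\varphi_y$ and $\tilde\varphi=\varphi_{\tilde y}$. Let $u=\varphi'(y)$ and $\tilde u=\tilde\varphi'(\tilde y)$, and let $\gamma,\tilde\gamma$ be the corresponding gaps in (2). Define
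$$X=u-\frac{\gamma}{m-y},\qquad\tilde X=\tilde u+\frac{\tilde\gamma}{\tilde y-m}.$$
Set $X=-\infty$ if $\varphi$ is blank, and $\tilde X=+\infty$ if $\tilde\varphi$ is blank. Then $X$ and $\tilde X$ are independent, $X\le S$, and $\tilde X\ge-S$.

Suppose neither function is blank, $\varphi(\tilde y)\le W(\tilde y)$, and $\tilde\varphi(y)\le W(y)$. Convexity gives
$$\varphi(y)+u(\tilde y-y)\le\tilde\varphi(\tilde y)+\tilde\gamma,\qquad\tilde\varphi(\tilde y)-\tilde u(\tilde y-y)\le\varphi(y)+\gamma .$$
Adding these yields $u-\tilde u\le(\gamma+\tilde\gamma)/(\tilde y-y)$, which implies $X\le\tilde X$. Applying the hypothesis in both directions, we obtain
$$P(X>\tilde X)\le p^2 .$$

Let $t$ be the smallest number in $[-S,S]$ with $P(X>t)\le p$. If $t=-S$, then $P(\tilde X<t)=0$. Otherwise $P(X\ge t)\ge p$, and independence gives $p\,P(\tilde X<t)\le p^2$. In both cases
$$P(X>t)\le p,\qquad P(\tilde X<t)\le p.\tag{6}$$

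*Definition of $v$.* Put $v(0)=-S$ and $v(1)=S$. Proceed downward through the dyadic tree, letting $v(m)$ be the point of $[v(a),v(b)]$ nearest to the threshold $t$ of $[a,b)$. The resulting function is nondecreasing.

*Verification.* Say that $(y,\varphi_y)$ *passes* an interval containing $y$ if $X\le t$ when $y$ lies in its left half, or $\tilde X\ge t$ when $y$ lies in its right half. By (6), a uniform $y$ passes its intervals of all depths $0,\dots,n-1$ with probability at least $1-np$. Suppose it does and $\varphi_y$ is not blank. We prove (2) by induction on the depth.

At depth zero, (2) follows from $|u|\le S$. Suppose it holds for $[a,b)$ and that $y\in[a,m)$. The lower bound is inherited. For the upper bound we have both
$$u\le t+\frac{\gamma}{m-y}\qquad\text{and}\qquad u\le v(b)+\frac{\gamma}{b-y}\le v(b)+\frac\gamma{m-y}.$$
Since $v(m)\ge\min\{t,v(b)\}$, inequality (2) holds for $[a,m)$. The right half is symmetric, using $v(m)\le\max\{t,v(a)\}$. ∎

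### Proof of Lemma 7

Fix a coordinate $i$, the other coordinates $x_{-i}$, and $U\in\{1,\frac12,\dots,2^{-n}\}$. For $y\in[0,1)$, draw a uniformly random entry $\pi$ of $\mathrm{List}_k(y,x_{-i})$. Let $\varphi_y$ be blank if $q_i(\pi)>U$. Otherwise put
$$\varphi_y(t)=F_\pi(t,x_{-i})+Ut^2/2 .$$
By Lemma 3(b), this function is convex and $|\varphi_y'|\le2U$.

Put $W(t)=W_{k+1}(t,x_{-i})+Ut^2/2$. By Lemma 5, the hypothesis of Lemma 6 holds with $S=2U$ and $p=\lambda^{-2}$. At $y=x_i$, the gap in (2) is exactly $\gamma(\pi)$.

The list has $dn+2\le\lambda$ entries. So, except with probability $(dn+2)n/\lambda^2\le n/\lambda$, inequality (2) holds for *every* entry with $q_i(\pi)\le U$.

At a depth where intervals have length $r$, the increments $v(b)-v(a)$ sum to at most $4U$. By Markov's inequality, the interval containing $x_i$ has increment greater than $4U\lambda r$ with probability at most $1/\lambda$. There are $n+1$ depths.

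Hence, outside an event of probability at most $(2n+1)/\lambda\le3n/\lambda$, if $x$ is clear then
$$|\partial_iF_\pi(x)-\partial_iF_{\pi'}(x)|\le4U\lambda r+\frac{\lambda}{r}\big(\gamma(\pi)+\gamma(\pi')\big)\tag{7}$$
for all $r\in\{1,\frac12,\dots,2^{-n}\}$ and all entries with $q_i(\pi),q_i(\pi')\le U$. Here the common term $Ux_i$ in the two slopes has cancelled. Integrate over $x_{-i}$ and take a union bound over the at most $2dn$ pairs $(i,U)$. The total failure probability is at most $6dn^2/\lambda$.

Given $\pi,\pi'$ and $i$, choose the smallest admissible $U$. It satisfies
$$U\le2\big(q_i(\pi)+q_i(\pi')\big)+1/H .$$
If $\lambda^3s\le1$, take $r=\lambda^3s$ in (7) and multiply by $s$. This gives (3). Otherwise, Lemma 3(b) bounds the left side of (3) by $2Us\le2U\lambda^3s^2$, which again gives (3). ∎

### Proof of Lemma 8

For the analysis, draw an independent output $\pi^*$ of $A_k(x)$. Together with the policies of the descent, it forms a copy of $\mathrm{List}_k(x)$. By the definition of $W_k$,
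$$F_{\pi^*}(x)\ge W_k(x)\tag{8}$$
except with probability $1/\lambda$.

Condition on the coins and the choices of halves before step $e$. These reveal only that $x$ lies in the current box $B$, so $x$ is conditionally uniform on $B$. Thus $\pi^*$ and the $\lambda$ candidates of step $e$ are conditionally IID. The probability that $\pi^*$ has strictly the largest index is at most $1/(\lambda+1)$. Therefore
$$I_B(\pi^*)\le I_B(\pi_e)\quad\text{at every step}\tag{9}$$
except with probability $(dn+1)/\lambda$.

Together with the event in Lemma 7, the exceptions have probability at most $(6dn^2+dn+2)/\lambda\le9dn^2/\lambda$. Assume that none occurs and that $x$ is clear.

Fix a step. Write $\pi=\pi_e$, $q_i=q_i(\pi)$, $q_i^*=q_i(\pi^*)$ and $\Delta=W_k(x)-F_\pi(x)$. We may assume $\Delta>0$. Then $\gamma(\pi^*)\le\Gamma_k$ and $\gamma(\pi)=\Gamma_k+\Delta$.

Since $|c_i-x_i|\le s_i/2$, inequality (8) and Lemma 3(c) give
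$$\Delta\le F_{\pi^*}(c)-F_\pi(c)+\frac12\sum_is_i|\partial_iF_{\pi^*}(x)-\partial_iF_\pi(x)|+\frac18\sum_i(q_i^*+q_i)s_i^2 .$$
Bound the first difference by (9) and the middle sum by (3):
$$\Delta\le\lambda^5\sum_i(q_i-q_i^*)s_i^2+\Big(4\lambda^4+\frac18\Big)\sum_i(q_i^*+q_i)s_i^2+\frac{d(2\Gamma_k+\Delta)}{2\lambda^2}+\frac{2d\lambda^4}{H}.$$
Because $4\lambda^4+\frac18\le\lambda^5$, the terms in $q_i^*$ have a nonpositive total. Using $\sum_iq_is_i^2\le d\beta_e$ and $2d\le\lambda$, we obtain
$$\Delta\le2d\lambda^5\beta_e+\frac{\Gamma_k}{2\lambda}+\frac\Delta2+\frac{2d\lambda^4}H .$$
Hence
$$\Delta\le\frac{\Gamma_k}\lambda+4d\lambda^5\beta_e+\frac{4d\lambda^4}{H},\tag{10}$$
which implies (4). This conclusion does not involve $\pi^*$, so the probability bound holds over $x$ and the seed alone. ∎

### Proof of Corollary 2

(a) Let $h$ be the largest power of two not exceeding $\delta\sigma/(2dJ)$. All state probabilities are at least $\sigma$ on the perturbation box, so every cell contained in that box is interior. The cell of $\theta$ fails to be contained in the box with probability at most $dh/\sigma\le\delta$. Conditioned on lying in a contained cell, $\theta$ is uniform on it. Apply Theorem 1.

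(b) Take $\delta=1/2$. In block $n$, use as $h$ the largest power of two not exceeding $1/(2n)$. The analysis of a block uses no other block, so it still applies.

Let $\theta$ be uniform on the whole parameter space. By (5), the probability that its cell in block $n$ is interior but the block is not good is at most $1/(8n^2)$. Almost surely all state probabilities are positive, so the cell is interior for all large $n$. By the Borel–Cantelli lemma, all but finitely many blocks are good. Each good block contributes at most $16n^2\lambda_n^{10}$, and the remaining blocks contribute a finite constant. ∎

### Proof of Theorem 10

Let $\Pi$ contain $N$ policies that each observe one unit and earn zero. Let it also contain $T2^N$ *keys*, which observe nothing. One uniformly random key $w$ earns one, and the other keys earn zero.

Independently draw $b$ uniformly from $\{0,1\}^N$, and let $\theta$ be uniform on the cell
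$$C_b=\prod_j\big[\tfrac12+(b_j-1)h,\ \tfrac12+b_jh\big).$$
This cell is interior because $\frac12-h\ge2Nh$. Let $A$ return $w$ on $C_b$, and the first observing policy elsewhere. The benchmark reward is one. Put $T'=\min\{T,\lfloor N/(32h^2)\rfloor\}$; we may assume $T'\ge1$.

Run the learner for $T'$ stages on a *null* problem, in which every key earns zero and $A$ always returns the first observing policy. Let $\mathcal E$ be the event that it calls $A$ inside $C_b$, evaluates $w$, or plays $w$. Outside $\mathcal E$, the real run coincides with the null run and earns nothing.

Let $P$ be the joint law of $(b,w,\theta)$, the seed and the null run. Let $P_0$ be the same law with the observations replaced by fair coins. Under $P_0$ the run is independent of $(b,w)$, so
$$P_0(\mathcal E)\le2^{N/2-1}\,2^{-N}+2^{-N}\le2^{-N/2}.$$
Each observation contributes at most $4h^2$ to the relative entropy, so $D(P\|P_0)\le4h^2T'\le N/8$. By data processing,
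$$P(\mathcal E)\le\frac{D(P\|P_0)+\ln2}{\ln(1/P_0(\mathcal E))}\le\frac{N/8+\ln2}{(N/2)\ln2}<\frac12 .$$

For some $(b,w)$, the mean of $R(T')$ over $\theta$ and the seed is therefore at least $T'/2$. Since $0\le R(T')\le T'$, we have $R(T')\ge T'/4$ with probability at least $1/3$. Every stage has nonnegative regret in this problem, so $R(T)\ge R(T')$. ∎

### Proof of Proposition 11

Policy $a\in[0,1]$ observes $X\sim\mathrm{Bernoulli}(\theta)$ and earns $1-(a-X)^2$. Let $A(\theta)=\theta$. Then $R(T)=E\sum_t(a_t-\theta)^2$.

We use the following case of Rissanen's lower bound [21, Theorem 1]. For any distributions $Q_T$ on $\{0,1\}^T$ and any $\varepsilon>0$, the set of $\theta\in[\frac14,\frac34]$ with
$$D\big(\mathrm{Bernoulli}(\theta)^{\otimes T}\,\|\,Q_T\big)<\big(\tfrac12-\varepsilon\big)\ln T$$
has measure tending to zero.

Clip each $a_t$ to $[\frac14,\frac34]$. For a fixed seed, the clipped values are sequential predictions and define a distribution $Q_T$. For $\theta\in[\frac14,\frac34]$, the relative entropy of each prediction is at most $\frac{16}3(a_t-\theta)^2$, by the chi-square bound. The chain rule then bounds the divergence above by $\frac{16}3R(T)$. Take $\varepsilon=1/6$. ∎

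### Proof of Proposition 12

Put $\eta=1/(4H)$, and regard the simulation coins as part of the seed. A block makes at most $\lambda^{10}H^8$ calls. By Hoeffding's inequality, polynomially many simulations per evaluation make all estimates along the ideal schedule accurate to within $\eta$, except with probability $\delta/(4n^2)$. Adding this to (5) and summing over $n$ still gives less than $\delta$.

It therefore suffices to analyze the version in which each estimate is projected to within $\eta$ of its true value. The descent uses the estimated values, and uses $\hat q_i=\min\{1,\text{estimate}+\eta\}$ in place of $q_i$. Thus $q_i\le\hat q_i\le q_i+2\eta$. Three changes to the analysis are needed.

1. A side is halved only when $\hat q_i>1/H$, and then $q_i\ge\hat q_i/2$. With doubled test durations, the proof of Lemma 4 is unchanged.
2. Algorithm $A_{k+1}$ now returns a policy within $2\eta$ of its best candidate. Replace $W_k$ by $W_k+2k\eta$. Then $W_0$ is unchanged, both claims of Lemma 5 hold, and Lemma 7 follows as before. Inequality (8) and the bound on $\gamma(\pi^*)$ each lose at most $2n\eta$.
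3. Give $\pi^*$ its own independent estimates at each step. Then (9) holds for the estimated indices with the same probability. It implies
$$F_{\pi^*}(c)-F_{\pi_e}(c)\le\lambda^5\sum_i\big(\hat q_i(\pi_e)-q_i(\pi^*)\big)s_i^2+2\eta .$$

With $\beta_e$ computed from $\hat q$, these changes add at most $3n/H$ to the right side of (10). So (4) still holds. The constant $64$ in Lemma 9 doubles, and the regret of any initial segment of a good block remains at most $\lambda^{10}/h^2$. ∎
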